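\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SC}{\mathcal{S}}
\DeclareMathOperator{\dtw}{dtw}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\Next}{Next}

\title{Length-Restricted Means under Dynamic Time Warping\\ in Deterministic Linear Time, with a Near-Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ sequences of at most $m$ points in $\RR^d$, the restricted $(p,q)$-mean problem asks for a sequence of at most $\ell$ points that minimizes the sum of the $q$th powers of its $p$-Dynamic Time Warping distances to the input. For $q=1$, Buchin, Driemel, van Greevenbroek, Psarros and Rohde gave a randomized $(1+\eps)$-approximation whose running time contains the factor $(m^{1/p}/\eps)^{d\ell}$. We give a deterministic $(1+\eps)$-approximation, for all fixed $p,q\ge1$, that runs in time $2^{\tilde O(\ell\min\{d,1/\eps\})}\cdot nmd$, where $\tilde O$ hides powers of $\log(\ell/\eps)$. For fixed $\ell$ and $\eps$ this is linear in the input size, in every dimension. We also prove that, under the Exponential Time Hypothesis, the exponent is optimal up to polylogarithmic factors. The algorithm extends to clustering with $k$ centers.
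\end{abstract}

\section{Introduction}

Dynamic Time Warping (DTW) is a standard way of comparing sequences that follow the same course at different speeds~\cite{SC78}. The two sequences are traversed monotonically, and the $p$-DTW distance is the smallest possible $\ell_p$-norm of the distances between the points visited together. A point may be visited many times. This makes the distance insensitive to changes of speed, but it also destroys the triangle inequality.

We consider the task of summarizing a collection of sequences by a single one, their mean. Without a bound on its length, computing a mean is NP-hard~\cite{BFN20,BDS20}. Buchin et al.~\cite{BDGPR} limited the length to a parameter $\ell$ and showed that the resulting \emph{restricted} problem has an approximation scheme. Its running time is polynomial only if both $\ell$ and the dimension $d$ are constant, and the degree of the polynomial grows with their product.

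We show that neither the length of the input sequences nor the dimension needs to enter the exponential part of the running time, and that no randomness is needed. What remains in the exponent is essentially $\ell/\eps$, and we show that this cannot be avoided.

\subsection{Related Work}

In practice, means are mostly computed by DTW Barycenter Averaging~\cite{PKG11}, a local search without a quality guarantee. Exact unrestricted means can be found in time exponential in $n$~\cite{Brill19}.

The work closest to ours is~\cite{BDGPR}. For constant $d$ and $\ell$, its Theorem~26 gives a $(1+\eps)$-approximate restricted $(p,1)$-mean with probability $1-\delta$ in time
\begin{equation}\label{eq:old}
O\Bigl(\bigl(m^4+nm\,(m^{1/p}/\eps)^{d\ell}\log m\bigr)\log(1/\delta)\Bigr).
\end{equation}
For $q=p$ the same paper obtains the factor $2^p+\eps$ in time about $nm^{\ell+1}$, and for $p=q=2$ an exact solution in time $(nm)^{2^{O(d\ell)}}$. Conradi, Kolbe, Psarros and Rohde~\cite{CKPR24} later constructed coresets for $(k,\ell)$-median under $p$-DTW, together with a faster algorithm whose approximation factor is polynomial in $m$. For univariate sequences under the discrete Fr\'echet distance, a near-linear time approximation scheme is known~\cite{DHPS25}.

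For clustering points, randomized schemes whose exponent is independent of the dimension are classical~\cite{BHI02,KSS10}. The exponent $\tilde O(k/\eps)$ is known for $k$-means~\cite{FMS07}, and $\tilde O(k/\eps^2)$ for $k$-median (see~\cite{KM26}). There are extensions to constrained clusters, by means of candidate lists~\cite{DX15,BJK18}, and to general norm objectives~\cite{Abbasi23}. The deterministic scheme of Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS23} takes time $k^{\log\log k+\eps^{-O(1)}}\mathrm{poly}(nd)+2^{\eps^{-O(1)}k\log^3k}$. Lower bounds with exponent $(k/\eps)^{1-o(1)}$ were recently proved under a hypothesis on vertex cover in expanders~\cite{CKSS26} and under Almost ETH~\cite{KM26}. Long constant sequences turn the restricted mean problem into point clustering with $\ell$ centers, so these lower bounds are the closest to ours.

\subsection{Overview of Results}

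Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:scheme}, is a deterministic $(1+\eps)$-approximation for the restricted $(p,q)$-mean problem with running time
\[
2^{O(\ell\,\min\{d\log(\ell/\eps),\ \eps^{-1}\log^3(\ell/\eps)\})}\cdot nmd .
\]
Compared with~\eqref{eq:old}, the dependence on $m$ drops from at least $m^{1+d\ell/p}$ to $m$, and the dependence on $d$ drops from exponential to linear. Every $q$ is covered, including the classical mean $p=q=2$.

The proof uses no triangle inequality for DTW. Instead we compute one small set of points that supplies good vertices for \emph{every} choice of warpings. Section~\ref{sec:tools} prepares two linear-time tools. Section~\ref{sec:subst} uses them to prove a geometric statement: for every weighted point set there is a small set $C$ in which any point of $\RR^d$ has a substitute that is almost as close to almost all of the weight. Section~\ref{sec:scheme} then finds weights for which the exceptional points are harmless under all warpings.

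In Section~\ref{sec:lower} we prove the matching lower bound, Theorem~\ref{thm:lower}. The Exponential Time Hypothesis (ETH) excludes a polylogarithmic saving of sufficiently high degree over the exponent $\ell\min\{d,1/\eps\}$, and Gap-ETH excludes every unbounded saving. This holds for all $p,q$, and all along the trade-off from constant $\eps$ to bounded $\ell$. Section~\ref{sec:clustering} extends the algorithm to clustering.

\subsection{Preliminaries}

The reals $p,q\ge1$ are fixed and $\kappa=\max\{p,q\}$. Hidden constants may depend on $p$ and $q$, but not on $d$, $\ell$ or $\eps$. We assume $\eps\in(0,1/2]$ and take logarithms to base~2. We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $X^{\le\ell}$ for the sequences of at most $\ell$ points of $X$. Our algorithms run on a real RAM that can take fixed real powers, as is needed to evaluate the objective.

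\begin{definition}
A \emph{warping} between $\sigma=(\sigma_1,\dots,\sigma_a)$ and $\tau=(\tau_1,\dots,\tau_b)$ is a sequence $W$ of index pairs that leads from $(1,1)$ to $(a,b)$ in steps $(1,0)$, $(0,1)$ and $(1,1)$. We set
\[
\dtw_p(\sigma,\tau)=\min_W\Bigl(\sum_{(j,t)\in W}\|\sigma_j-\tau_t\|^p\Bigr)^{1/p}.
\]
\end{definition}

Dynamic programming computes this distance in time $O(abd)$.

\begin{definition}
Given $T=\{\tau_1,\dots,\tau_n\}\subset(\RR^d)^{\le m}$ and $\ell\ge2$, the \emph{restricted $(p,q)$-mean problem} is to minimize $\cost(T,c)=\sum_i\dtw_p(c,\tau_i)^q$ over $c\in(\RR^d)^{\le\ell}$.
\end{definition}

A \emph{weighted set} $\pi$ is a finite multiset with nonnegative weights that sum to one, and $\pi(U)$ is the weight of its elements in $U$. A weighted quantile can be found in linear time by selection.

\section{Complexity of Approximating the Restricted Mean}

We first develop the algorithm and then turn to the lower bound.

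\subsection{Thinning and Dense Balls}\label{sec:tools}

The following lemma is our replacement for random sampling. It combines two known ideas: repeated halving in blocks of growing size~\cite{CM96}, and a greedy choice of signs for kernels~\cite{KL19}; see also~\cite{SDM21}. The proofs for this section are in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:thin}
Let $\pi$ be a weighted set of $N$ elements, let $\phi$ map them into the unit ball of a Hilbert space, and let $\alpha\in(0,1]$. With $O(N/\alpha^2)$ operations and evaluations of $\langle\phi(x),\phi(x')\rangle$ one can deterministically select a set $S$ of $O(\alpha^{-2})$ elements with the following property. If $\|w\|\le1$, $\langle w,\phi(x)\rangle\ge0$ for all $x$, and $\sum_x\pi(x)\langle w,\phi(x)\rangle\ge\alpha$, then $\langle w,\phi(s)\rangle\ge\alpha/8$ for some $s\in S$.
\end{lemma}

As a first application, we locate all heavy balls, of all radii at once. Narayanan~\cite{Nar18} solved this in linear time for balls that hold more than half of the weight, using the coordinate-wise median. For lighter balls his running time has an additional iterated logarithm. We alternate his median argument with thinning, which avoids this factor.

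\begin{lemma}\label{lem:dense}
Given a weighted set $\pi$ of $N$ points in $\RR^d$ and $\eta\in(0,1/2]$, one can deterministically compute in time $2^{O(\log^2(1/\eta))}Nd$ a set $\mathrm{Dense}(\pi,\eta)$ of at most $1/\eta$ points such that
\[
\pi(B(c,r))\ge\eta\quad\Longrightarrow\quad\dist(c,\mathrm{Dense}(\pi,\eta))\le101\,r/\sqrt\eta
\]
for all $c\in\RR^d$ and $r\ge0$.
\end{lemma}

\subsection{Substitutes for Points in Euclidean Space}\label{sec:subst}

\begin{definition}[substitute]
A point $x$ is a \emph{witness} for $(y,c)$ if $\|x-y\|>(1+\eps)\|x-c\|$. Given a weighted set $\pi$, we call $y$ an \emph{$(\eps,\eta)$-substitute} for $c$ if the witnesses for $(y,c)$ have weight less than $\eta$. An \emph{$(\eps,\eta)$-substitute set} contains such a substitute for every $c\in\RR^d$.
\end{definition}

Moving from $y$ towards a witness brings us closer to $c$. Steps of this kind, with randomly sampled points, underlie~\cite{BHI02,SV07,Abbasi23}. We have to find a suitable direction deterministically and without knowing $c$. Seen from $y$, the direction of every witness has inner product at least $\sqrt\eps$ with the direction of $c$. If the witnesses are heavy, this shows in a moment of order $O(\log(1/\eta))$, and Lemma~\ref{lem:thin} can preserve that moment. The details are in Appendix~\ref{app:subst}.

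\begin{lemma}\label{lem:step}
Given a weighted set of $N$ points, $y\in\RR^d$ and $\eps,\eta\in(0,1/2]$, one can deterministically compute a set $\Next(y)$ of size $2^{O(\log(1/\eps)\log(1/\eta))}$, in time $Nd$ times this bound, with the following property. If $y$ is not an $(\eps,\eta)$-substitute for $c$, then some $y'\in\Next(y)$ satisfies $\|y'-c\|^2\le(1-\eps/8)\|y-c\|^2$.
\end{lemma}

\begin{theorem}\label{thm:subst}
Let $\pi$ be a weighted set of $N$ points in $\RR^d$ and $\eps,\eta\in(0,1/2]$. For each of the two bounds
\[
\text{i) }\ 2^{O(\eps^{-1}\log^3(1/(\eps\eta)))},\qquad\qquad\text{ii) }\ (d/(\eps\eta))^{O(d)},
\]
an $(\eps,\eta)$-substitute set of that size can be computed deterministically, in time $Nd$ times the bound.
\end{theorem}

\begin{proof}
i) Let $C_0=\mathrm{Dense}(\pi,\eta)$ and $C_{i+1}=C_i\cup\bigcup_{y\in C_i}\Next(y)$. We return $C_J$ for $J=\lceil(16/\eps)\ln(101/(\eps\sqrt\eta))\rceil$. Lemmas~\ref{lem:dense} and~\ref{lem:step} give the size and the running time.

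Fix $c$, and let $r$ be the least radius with $\pi(B(c,r))\ge\eta$. Some point of $C_0$ is within $101r/\sqrt\eta$ of $c$. Suppose that $C_J$ contains no substitute for $c$. Then Lemma~\ref{lem:step} applies $J$ times and yields $y\in C_J$ with
\[
\|y-c\|\le e^{-\eps J/16}\cdot101r/\sqrt\eta\le\eps r.
\]
A witness $x$ for $(y,c)$ satisfies $(1+\eps)\|x-c\|<\|x-c\|+\eps r$, that is, $\|x-c\|<r$. By the choice of $r$, such points have weight less than $\eta$. So $y$ is a substitute, a contradiction.

ii) Discard the points of weight zero and let $g=\lceil d/\eta\rceil$. Consider one coordinate. Let $Q_0$ be its minimum, and for $i\in[g]$ let $Q_i$ be the least value at which the cumulative weight reaches $i/g$. Every open interval $(Q_{i-1},Q_i)$ has weight less than $\eta/d$. Cut each interval into $\lceil2/\eps\rceil$ equal pieces and collect all endpoints. We return the product of these $d$ sets.

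Given $c$, we round each coordinate $c_h$. If $c_h\notin[Q_0,Q_g]$, let $y_h$ be the nearer of $Q_0$ and $Q_g$; this increases no distance. Otherwise $c_h$ lies in an interval $[Q,Q']=[Q_{i-1},Q_i]$, say in its left half, and we round it down to the next collected value $y_h$. The right half is symmetric. If $x_h\le Q$, then $|x_h-y_h|\le|x_h-c_h|$. If $x_h\ge Q'$, then $|x_h-c_h|\ge(Q'-Q)/2$, and the distance grows by at most $\eps(Q'-Q)/2$. So, apart from points of total weight less than $\eta$, we have $|x_h-y_h|\le(1+\eps)|x_h-c_h|$ for all $h$, and hence $\|x-y\|\le(1+\eps)\|x-c\|$.
\end{proof}

\subsection{Approximation Scheme in Arbitrary Dimension}\label{sec:scheme}

Let $V$ be the set of pairs $v=(i,t)$ with $i\in[n]$ and $t\in[|\tau_i|]$, and let $x_v$ be the $t$th vertex of $\tau_i$. For $z\in\RR^V$ let $z_i$ be the part of $z$ that belongs to $\tau_i$. Then
\[
\Phi(z)=\Bigl(\sum_i\|z_i\|_p^q\Bigr)^{1/q}
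\]
is a norm, and it is monotone on nonnegative vectors. We write $\one_U$ for the indicator vector of $U\subseteq V$ and multiply vectors entrywise. The next notion abstracts the sections of~\cite{BDGPR}.

\begin{definition}[covering]
A \emph{$K$-covering} is a tuple $\SC=(S_1,\dots,S_K)$ of subsets of $V$, possibly empty or overlapping, whose union is $V$. For $c\in(\RR^d)^K$ let
\[
F_\SC(c)=\Bigl(\sum_{i}\Bigl(\sum_{j\in[K]}\ \sum_{t:\,(i,t)\in S_j}\|x_{(i,t)}-c_j\|^p\Bigr)^{q/p}\Bigr)^{1/q}.
\]
\end{definition}

We use two properties. By monotonicity, for every $j$,
\begin{equation}\label{eq:one}
\Phi\bigl((\|x_v-c_j\|)_{v}\,\one_{S_j}\bigr)\le F_\SC(c).
\end{equation}
By Minkowski's inequality, if $h_j\ge0$ and $\|x_v-y_j\|\le(1+\eps)\|x_v-c_j\|+h_j(v)$ for all $j$ and $v\in S_j$, then
\begin{equation}\label{eq:mink}
F_\SC(y)\le(1+\eps)F_\SC(c)+\textstyle\sum_j\Phi(h_j).
\end{equation}

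A nonnegative vector $z\ne0$ defines weights on the input vertices by
\[
\pi_z(i,t)=\frac{\|z_i\|_p^q}{\Phi(z)^q}\cdot\frac{z_{i,t}^p}{\|z_i\|_p^p},
\]
with weight zero if $z_i=0$. For $p=q=2$ and a vector $z$ of distances, these are the probabilities of $k$-means++~\cite{AV07}.

\subsubsection{Algorithm}

The algorithm first collects a few \emph{anchors}, such that moving every input vertex to its nearest anchor costs at most $K^{O(1)}$ times the cost of any covering. It then weights the vertices by their distances to the anchors, puts half of the total weight on the anchors themselves, and computes a substitute set. The anchors are too heavy to be witnesses. So if a vertex is a witness, the detour through its anchor bounds the damage, and the weights make the total damage small.

\begin{algorithm}[ht]
\caption{Restricted $(p,q)$-mean, deterministic $(1+\eps)$-approximation}\label{alg}
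\begin{algorithmic}[1]
\Procedure{Candidates}{$T,K,\eps$}
\State $\eta_0\gets(8K)^{-\kappa}$, \ $\beta\gets202/\sqrt{\eta_0}$, \ $\Gamma\gets K(\beta+1)$
\State $A\gets\{x_{(1,1)}\}$, \ $z\gets(\dist(x_v,A))_{v\in V}$
\For{$K$ rounds, stopping early if $z=0$}
\State $A\gets A\cup\mathrm{Dense}(\pi_z,\eta_0)$, \ $z\gets(\dist(x_v,A))_{v\in V}$
\EndFor
\State $\pi\gets$ the average of $\pi_z$ and the uniform weights on $A$ (only the latter if $z=0$)
\State $\eta\gets\frac12\min\{1/|A|,\ (\eps/(3K\Gamma))^\kappa\}$
\State \Return an $(\eps,\eta)$-substitute set for $\pi$, using the smaller bound of Theorem~\ref{thm:subst}
\EndProcedure
\Procedure{Mean}{$T,\ell,\eps$}
\State $C\gets\textsc{Candidates}(T,\ell,\eps/(4q))$
\State \Return a sequence of least cost in $C^{\le\ell}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}

The first lemma says that a set of small weight has small norm. The second is the guarantee for the anchors. Both are proved in Appendix~\ref{app:scheme}.

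\begin{lemma}\label{lem:weights}
For every nonnegative $z\ne0$ and $U\subseteq V$ we have $\Phi(z\one_U)\le\pi_z(U)^{1/\kappa}\,\Phi(z)$.
\end{lemma}

\begin{lemma}\label{lem:anchor}
After the loop in \textsc{Candidates}, $\Phi(z)\le\Gamma\cdot F_\SC(c)$ holds for every $K$-covering $\SC$ and every $c\in(\RR^d)^K$.
\end{lemma}

To state the bounds, let
\[
\Lambda(K)=\min\{d\log(K/\eps),\ \eps^{-1}\log^3(K/\eps)\}.
\]

\begin{lemma}\label{lem:cand}
For $K\ge2$, \textsc{Candidates} returns a set $C$ of size $2^{O(\Lambda(K))}$ in time $2^{O(\Lambda(K)+\log^2K)}nmd$. For every $K$-covering $\SC$ and every $c\in(\RR^d)^K$ there is $y\in C^K$ with $F_\SC(y)\le(1+2\eps)F_\SC(c)$.
\end{lemma}

\begin{proof}
The loop takes time $2^{O(\log^2K)}nmd$ and gives $|A|\le1+K/\eta_0$. Hence $1/\eta=(K/\eps)^{O(1)}$. Bound~i) of Theorem~\ref{thm:subst} is therefore $2^{O(\eps^{-1}\log^3(K/\eps))}$. If $d\le\eps^{-1}\log^2(K/\eps)$, then $\log d=O(\log(K/\eps))$, and bound~ii) is $2^{O(d\log(K/\eps))}$. This gives the size and the running time.

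Let $y_j\in C$ be a substitute for $c_j$, and let $U_j$ be the set of all $v$ for which $x_v$ is a witness for $(y_j,c_j)$. Every anchor has weight at least $1/(2|A|)\ge\eta$, so no anchor is a witness. If $a$ is the anchor nearest to $x_v$, then
\[
\|x_v-y_j\|\le z_v+(1+\eps)\|a-c_j\|\le(1+\eps)\|x_v-c_j\|+3z_v.
\]
For $v\notin U_j$ the last term can be omitted. So~\eqref{eq:mink} applies with $h_j=3z\one_{U_j}$, and if $z=0$ we are done. Otherwise $\pi_z(U_j)<2\eta$, and Lemmas~\ref{lem:weights} and~\ref{lem:anchor} give
\[
\Phi(h_j)\le3(2\eta)^{1/\kappa}\,\Gamma\,F_\SC(c)\le(\eps/K)\,F_\SC(c).
\]
Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $p,q\ge1$. Given $n$ sequences in $(\RR^d)^{\le m}$, $\ell\ge2$ and $\eps\in(0,1/2]$, Algorithm~\ref{alg} deterministically returns a $(1+\eps)$-approximate restricted $(p,q)$-mean in time
\[
2^{O(\ell\,\min\{d\log(\ell/\eps),\ \eps^{-1}\log^3(\ell/\eps)\})}\cdot nmd.
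\]
\end{theorem}

\begin{proof}
Let $c$ be any sequence of length $\ell'\le\ell$, and let $W_i$ be an optimal warping between $c$ and $\tau_i$. Put $S_j=\{(i,t):(j,t)\in W_i\}$ for $j\le\ell'$. For $\ell'<j\le\ell$ put $S_j=\emptyset$ and choose $c_j$ arbitrarily. This is an $\ell$-covering with $F_\SC(c)^q=\cost(T,c)$. Take $y$ from Lemma~\ref{lem:cand}. The $W_i$ are also warpings for $y'=(y_1,\dots,y_{\ell'})\in C^{\le\ell}$, so
\[
\cost(T,y')\le F_\SC(y)^q\le\bigl(1+\eps/(2q)\bigr)^q\cost(T,c)\le(1+\eps)\cost(T,c).
\]
There are $2^{O(\ell\Lambda(\ell))}$ sequences in $C^{\le\ell}$, and each is evaluated in time $O(\ell nmd)$. Since $\log^2\ell=O(\ell)$, the same bound covers the computation of $C$.
\end{proof}

\subsection{Conditional Lower Bound}\label{sec:lower}

We reduce from the following problem, for constants $D$ and $\gamma>0$. The input is a 3-CNF formula with $\nu$ variables, in which every clause has three distinct variables and every variable occurs in at most $D$ clauses. One must distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\nu$ clauses. With the standard reduction to bounded occurrence~\cite{PY91}, the following are known for suitable $D$ and $\gamma$.
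\begin{itemize}
\item Under Gap-ETH~\cite{Din16,MR17}, the problem cannot be solved in time $2^{o(\nu)}$.
\item Under ETH, there is a constant $a$ such that it cannot be solved in time $2^{\nu/\log^a\nu}$. This follows from the sparsification lemma~\cite{IPZ01} and Dinur's PCP of quasilinear size~\cite{Din07}.
\end{itemize}
In this section, hidden constants may also depend on $D$ and $\gamma$.

\subsubsection{Construction}

Choose any $d\in\{2,\dots,\nu\}$. The idea is that one vertex of the mean can store $d$ truth values in the signs of a small displacement, and that the monotonicity of warpings can express a disjunction.

Color the variables with $2D+1$ colors so that the variables of each clause get different colors. Split each color class into as few blocks of size at most $d$ as possible. The number $b$ of blocks satisfies $\nu\le bd\le(2D+2)\nu$. Give each variable of block $j$ its own \emph{slot} $(j,h)$ with $h\in[d]$; some slots may stay unused. Set $\ell=3b+2$.

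Let $E=\{\pm e_1,\dots,\pm e_d\}$, and define \emph{sites} $a_j=jLe_1$ for $0\le j\le b+1$. The two literals of the variable in slot $(j,h)$ are represented by the points $a_j+e_h$ and $a_j-e_h$. We use the following weighted sequences, called \emph{patterns}:
\begin{center}
\begin{tabular}{lll}
name & sequence & weight\\\hline
skeleton & $(a_b,\dots,a_1,\ a_0,\ a_1,\dots,a_b,\ a_{b+1},\ a_b,\dots,a_1)$ & $1/\omega$\\
frame & $(a_b,\dots,a_1,\ a_0,\ a_{b+1},\ a_b,\dots,a_1)$ & $\omega$\\
unit & $(a_j+f)$, for each $j\in[b]$, $f\in E$ & $w_1$\\
spring & $(a_0,\ a_j+f,\ a_{b+1})$, for each $j\in[b]$, $f\in E$ & $w_2$\\
clause & the three literal points of a clause, by decreasing block & $1$
\end{tabular}
\end{center}
Here $w_1,w_2$ are integer constants, and $\omega,L$ are integers bounded by a polynomial in $\nu$. The last three kinds of patterns are the \emph{tests}.

For a pattern $\sigma$ of weight $w_\sigma$, the instance $T$ contains $\omega w_\sigma$ copies of $\sigma$ in which every vertex is repeated $M$ times, where $M>n$ is again polynomially bounded. To make all sequences distinct, the $i$th one repeats its first vertex $i$ more times.

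\subsubsection{Analysis}

For $y=(y_1,\dots,y_b)\in(\RR^d)^b$, let $c(y)$ be the skeleton with the middle copy of each $a_j$ replaced by $a_j+y_j$. We read $y$ as a truth assignment: the variable in slot $(j,h)$ is true if and only if the $h$th coordinate of $y_j$ is nonnegative.

Because of the repetitions, a warping behaves like a nondecreasing map from the vertices of a pattern to those of the mean, and vertices of the mean can be skipped almost for free. Each vertex of a pattern or of $c(y)$ belongs to the site that appears in its definition. We say that a map \emph{respects sites} if it sends every vertex to one of the same site. The \emph{length} of a map is the $\ell_p$-norm of the distances from the vertices to their images.

Let $G(y)$ be the weighted sum, over all tests, of the $q$th power of the least length of a nondecreasing map into $c(y)$ that respects sites. Put $g(j,f)=\max\{0,1-\|y_j-f\|\}$. Before weighting, the tests contribute as follows.
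\begin{itemize}
\item A unit can use any copy of its site, and contributes $(1-g(j,f))^q$.
\item A spring must use the middle copy, and contributes $\|y_j-f\|^q$.
\item A clause lists its sites in decreasing order, so at most one of its literals can use a middle copy. Any one of them can do so, with the others using outer copies. It contributes $(2+(1-g)^p)^{q/p}$, where $g$ is the largest value $g(j,f)$ of its literals.
\end{itemize}
Units and springs together favor displacements whose coordinates all have the same absolute value $\Theta(1/d)$. Every satisfied clause then saves $\Theta(1/d)$. The next two lemmas make this precise, and are proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:gap}
There are constants $w_1,w_2$, and numbers $G_1\le G(0)=O(\nu)$ and $Z=\Theta(\nu/d)$, such that:
\begin{enumerate}
\item[i)] if the formula is satisfiable, then $G(y^*)\le G_1+Z/4$ for some $y^*$ with all $\|y^*_j\|\le1$;
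\item[ii)] if $y$ violates at least $\gamma\nu$ clauses, then $G(y)\ge G_1+3Z/4$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:decode}
There are a constant $\eps_0\in(0,1]$ and polynomially bounded $\omega,L,M$ such that the following holds. If the formula is satisfiable, then every $(1+\eps_0/d)$-approximate restricted $(p,q)$-mean $c$ of $T$ has length $\ell$, and the vectors $y_j=c_{b+1+j}-a_j$ violate fewer than $\gamma\nu$ clauses.
\end{lemma}

\begin{theorem}\label{thm:lower}
Fix $p,q\ge1$. For an instance with integer coordinates, let $I$ be its bit length and $X=\ell\min\{d,1/\eps\}$.
\begin{enumerate}
\item[i)] Under Gap-ETH, a $(1+\eps)$-approximate restricted $(p,q)$-mean cannot be computed in time $2^{o(X)}I^{O(1)}$.
\item[ii)] Under ETH, there is a constant $a'$ such that it cannot be computed in time $2^{X/\log^{a'}X}I^{O(1)}$.
\end{enumerate}
For every polynomial-time computable $d(\nu)\in\{2,\dots,\nu\}$, both statements already hold for instances with $d=d(\nu)$, $\ell=\Theta(\nu/d)$ and $\eps=\Theta(1/d)$. In particular, they hold in the plane for a constant $\eps$, and they hold for bounded $\ell$.
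\end{theorem}

\begin{proof}
The instance $T$ is built in polynomial time. With $\eps=\eps_0/d$ we have $X=\ell d=\Theta(\nu)$. Run the supposed algorithm, read off $y$, and accept if the output has length $\ell$ and $y$ violates fewer than $\gamma\nu$ clauses. By Lemma~\ref{lem:decode}, this solves the gap problem. The running time contradicts Gap-ETH in case~i), and ETH in case~ii) with $a'=a+1$.
\end{proof}

\section{Application to Clustering}\label{sec:clustering}

The \emph{$(k,\ell,p,q)$-clustering problem}~\cite{BDGPR} asks for at most $k$ sequences in $(\RR^d)^{\le\ell}$ that minimize $\sum_i\min_c\dtw_p(c,\tau_i)^q$, where $c$ ranges over the chosen sequences. The approximation factors in~\cite{BDGPR} are $O(2^p)$ for $q=p$ and $O((m\ell)^{1/p})$ for $q=1$. Since a covering need not come from a single center, our candidates apply directly.

\begin{theorem}\label{thm:clustering}
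For $k\ell\ge2$, a $(1+\eps)$-approximate $(k,\ell,p,q)$-clustering can be computed deterministically in time $2^{O(k\ell\,\Lambda(k\ell))}nmd$.
\end{theorem}

\begin{proof}
Compute $C=\textsc{Candidates}(T,k\ell,\eps/(4q))$ and try all $k$-tuples of sequences in $C^{\le\ell}$. Given any solution, warp every $\tau_i$ optimally to its nearest center. For each of the at most $k\ell$ center vertices, collect the input vertices matched to it, and pad with empty sets. This is a $k\ell$-covering $\SC$, and $F_\SC^q$ equals the cost of the solution. The rest of the proof is the same as for Theorem~\ref{thm:main}.
\end{proof}

For $\ell=m=1$, this gives deterministic schemes for Euclidean $k$-means and $k$-median with running time $2^{\tilde O(k/\eps)}nd$.

\section{Conclusions}

Restricted means under $p$-DTW can be approximated within $1+\eps$ in deterministic linear time for fixed $\ell$ and $\eps$. Under ETH, the exponent of the remaining factor is $\ell\min\{d,1/\eps\}$ up to powers of $\log(\ell/\eps)$. Determining these powers remains open. We have not optimized the constant in the exponent either: for fixed $d$ and $\ell$, and $\eps$ below an inverse power of $m$, the explicit bound~\eqref{eq:old} can still be the smaller one. It would also be interesting to know whether the two factors of our running time can be replaced by a sum.

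\appendix
\section{Appendix}

\subsection{Missing Proofs of Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
Form a list with $\lceil N\pi(x)\rceil$ copies of each $x$. Pad it with arbitrary elements until its length $L_0<4N$ is a power of two. Every $x$ fills at least a $\pi(x)/4$ fraction of the list. So for $w$ as in the statement, the list average of $\langle w,\phi\rangle$ is at least $\alpha/4$.

Let $b$ be the least power of two with $b\ge(112/\alpha)^2$. We halve the list until its length is at most $b$, and return what is left. In round $t=0,1,\dots$ the list has length $L_t=L_0/2^t$. Split it into blocks of size $b_t=\min\{L_t,2^{\lfloor t/2\rfloor}b\}$, and split each block into pairs. Process the pairs of a block in order, starting with $\Delta=0$. Name the two elements $x,x'$ so that $\langle\Delta,\phi(x)-\phi(x')\rangle\le0$, keep $x$, and add $\phi(x)-\phi(x')$ to $\Delta$.

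Each pair increases $\|\Delta\|^2$ by at most $4$, so in the end $\|\Delta\|^2\le2b_t$. The average of $\phi$ over the block changes by $\Delta/b_t$. Over all rounds, the list average of $\phi$ therefore moves by at most
\[
\sum_t\sqrt{2/b_t}\le\sqrt2\sum_t\Bigl(L_t^{-1/2}+(2^{\lfloor t/2\rfloor}b)^{-1/2}\Bigr)\le\frac{14}{\sqrt b}\le\frac\alpha8 .
\]
Here we used that the $L_t$ are distinct powers of two that exceed $b$. The final average of $\langle w,\phi\rangle$ is thus at least $\alpha/8$, and some remaining element attains this value. Round $t$ needs $O(L_tb_t)=O(Nb\,2^{-t/2})$ inner products, and these bounds sum to $O(Nb)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
We describe a recursive procedure on subsets $Y$ of the points, starting with all of them. If $\pi(Y)<\eta$, it stops. Otherwise let $\mu$ be the coordinate-wise weighted median of $Y$, and let $\rho$ be the least radius such that $B(\mu,\rho)$ contains $3/4$ of the weight of $Y$. The procedure does the following.
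\begin{enumerate}
\item It reports $\mu$ and recurses on $Y\setminus B(\mu,\rho)$.
\item If $\rho>0$, it sets $h=\rho\sqrt\eta/32$. It applies Lemma~\ref{lem:thin} to $Y$ with normalized weights, $\alpha=\eta/2$ and
\[
\langle\phi(x),\phi(x')\rangle=\frac1{1+\|x-x'\|^2/h^2}.
\]
For each selected point $s$ it recurses on $Y\cap B(s,\rho/4)$.
\end{enumerate}
The kernel in step~2 equals $\int_0^\infty e^{-u}e^{-u\|x-x'\|^2/h^2}\,du$, a mixture of Gaussian kernels. It is therefore positive definite, and $\phi$ exists as a map from all of $\RR^d$ to unit vectors.

\emph{Running time.} We claim that a ball $B(s,R)$ with at least $3/4$ of the weight of $Y$ has $R\ge\rho/3$ (cf.~\cite[Theorem~1]{Nar18}). In each coordinate $i$, at least half of the weight of $Y$ satisfies $|x_i-s_i|\ge|\mu_i-s_i|$. Hence at least a quarter satisfies this and lies in the ball. Summing over $i$ gives
\[
\tfrac14\pi(Y)\|\mu-s\|^2\le\sum_{x\in Y\cap B(s,R)}\pi(x)\|x-s\|^2\le\pi(Y)R^2 .
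\]
So $B(s,R)\subseteq B(\mu,3R)$, which proves the claim. It follows that every recursive call has weight at most $\frac34\pi(Y)$. The recursion has depth $O(\log(1/\eta))$ and degree $O(\eta^{-2})$, and each call takes time $O(Nd/\eta^2)$.

\emph{Correctness.} Let $\pi(B(c,r))\ge\eta$. Consider a deepest call whose set $Y$ contains all points of $\pi$ in $B(c,r)$. Then $B(c,r)$ meets $B(\mu,\rho)$, since otherwise step~1 would give a deeper such call.

Suppose that $r<\rho\sqrt\eta/32=h$. Then $\langle\phi(c),\phi(x)\rangle\ge1/2$ on $B(c,r)$, so some selected $s$ has $\langle\phi(c),\phi(s)\rangle\ge\eta/16$. This gives $\|c-s\|\le4h/\sqrt\eta=\rho/8$, and so $B(c,r)\subseteq B(s,\rho/4)$. Again there would be a deeper such call. Hence $\rho\le32r/\sqrt\eta$, and the reported point satisfies $\|c-\mu\|\le\rho+r\le33r/\sqrt\eta$.

\emph{Pruning.} For each reported point $\mu$, compute the least radius $r_\mu$ with $\pi(B(\mu,r_\mu))\ge\eta$. Scan these balls by increasing radius, and keep the center of each ball that is disjoint from the balls kept earlier. At most $1/\eta$ points are kept. The point $\mu$ found above has $r_\mu\le34r/\sqrt\eta$, and some kept point is within $2r_\mu$ of it. That point is within $101r/\sqrt\eta$ of $c$.
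\end{proof}

\subsection{Missing Proof of Section~\ref{sec:subst}}\label{app:subst}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For each point $x$ of the weighted set let $v_x=(x-y)/\|x-y\|$, with $v_x=0$ if $x=y$. Let $g$ be the least even integer with $2^g\ge8/\eta$. Apply Lemma~\ref{lem:thin} with $\phi(x)=v_x^{\otimes g}$ and $\alpha=\eta\eps^{g/2}$ to obtain $S$. The inner products $\langle v_x,v_{x'}\rangle^g$ take time $O(d+g)$ each. For integers $1\le i\le1/\eta$, let $Q_i$ be the least radius with $\pi(B(y,Q_i))\ge i\eta$. We define
\[
\Next(y)=\bigl\{y\pm2^{-a}Q_i\,v_s:\ s\in S,\ 1\le i\le1/\eta,\ a=0,1,\dots,\lceil\log(4\eps^{-3/2})\rceil\bigr\}.
\]
The size and the running time are as claimed. Now suppose that the witnesses for $(y,c)$ have weight at least $\eta$. Then $\delta=\|y-c\|>0$. Let $u=(c-y)/\delta$.

\emph{Direction.} Let $x$ be a witness and $R=\|x-y\|$, so that $\|x-c\|<R/(1+\eps)$. Since $1-(1+\eps)^{-2}\ge\eps$ for $\eps\le1/2$, the law of cosines gives
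\[
\langle u,v_x\rangle=\frac{R^2+\delta^2-\|x-c\|^2}{2R\delta}\ge\frac{\eps R^2+\delta^2}{2R\delta}\ge\sqrt\eps .
\]
As $g$ is even, $w=u^{\otimes g}$ satisfies the hypotheses of Lemma~\ref{lem:thin}. Some $s\in S$ therefore has $\langle u,v_s\rangle^g\ge\eta\eps^{g/2}/8\ge(\sqrt\eps/2)^g$. So one of the unit vectors $v=\pm v_s$ has $\langle u,v\rangle\ge\sqrt\eps/2$.

\emph{Step length.} By the triangle inequality, every witness has $\delta<2R$ and $\delta>R-R/(1+\eps)>\eps R/2$. So weight at least $\eta$ lies at distances in $(\delta/2,2\delta/\eps)$ from $y$. The cumulative weight passes a positive multiple of $\eta$ in this interval, so the interval contains some $Q_i$. The numbers $2^{-a}Q_i$ start above $\sqrt\eps\,\delta/2$ and end below it. One of them, $t$, thus lies in $[\sqrt\eps\,\delta/4,\sqrt\eps\,\delta/2]$. For $y'=y+tv$ we obtain
\[
\|y'-c\|^2=\delta^2-2t\delta\langle u,v\rangle+t^2\le\delta^2-t(\sqrt\eps\,\delta-t)\le(1-\eps/8)\delta^2.\qedhere
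\]
\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:scheme}}\label{app:scheme}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For each $i$ with $z_i\ne0$, let $\lambda_i=\|z_i\|_p^q/\Phi(z)^q$ and $f_i=\|(z\one_U)_i\|_p^p/\|z_i\|_p^p\in[0,1]$. Then $\sum_i\lambda_i=1$, $\pi_z(U)=\sum_i\lambda_if_i$, and
\[
\bigl(\Phi(z\one_U)/\Phi(z)\bigr)^q=\sum_i\lambda_if_i^{q/p}.
\]
If $q\ge p$, the right side is at most $\pi_z(U)$. If $q<p$, it is at most $\pi_z(U)^{q/p}$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Fix $\SC$ and $c$, and let $\Delta=F_\SC(c)$. We only consider indices $j$ with $S_j\ne\emptyset$. Put $\mu_j=\Phi(\one_{S_j})$, $r_j=\Delta/\mu_j$ and $\delta_j=\dist(c_j,A)$. Call $j$ \emph{settled} if $\delta_j\le\beta r_j$. As $A$ grows, settled indices stay settled and $\Phi(z)$ does not increase. It therefore suffices to show that, whenever $\Phi(z)>\Gamma\Delta$, there is an unsettled index that one more round settles. This can happen at most $K$ times.

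Since $z_v\le\delta_j+\|x_v-c_j\|$, inequality~\eqref{eq:one} gives
\begin{equation}\label{eq:sec}
\Phi(z\one_{S_j})\le\delta_j\mu_j+\Delta .
\end{equation}
The sets $S_j$ cover $V$, so some $j$ has $\Phi(z\one_{S_j})\ge\Phi(z)/K>(\beta+1)\Delta$. By~\eqref{eq:sec}, this $j$ is unsettled. In particular $\delta_j>4r_j$, and~\eqref{eq:sec} yields $\Phi(z)/K\le2\delta_j\mu_j$.

Let $U=\{v\in S_j:\|x_v-c_j\|\le2r_j\}$. If $\Delta=0$, then $U=S_j$. Otherwise~\eqref{eq:one} gives $2r_j\Phi(\one_{S_j\setminus U})\le\Delta=r_j\mu_j$. In both cases $\Phi(\one_U)\ge\mu_j/2$. On $U$ we have $z_v\ge\delta_j-2r_j\ge\delta_j/2$, and so
\[
\Phi(z\one_U)\ge\delta_j\mu_j/4\ge\Phi(z)/(8K).
\]
By Lemma~\ref{lem:weights}, $\pi_z(B(c_j,2r_j))\ge(8K)^{-\kappa}=\eta_0$. By Lemma~\ref{lem:dense}, the next round adds a point within $202r_j/\sqrt{\eta_0}=\beta r_j$ of $c_j$, which settles $j$.
\end{proof}

\subsection{Missing Proofs of Section~\ref{sec:lower}}\label{app:lower}

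\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\nu'=bd\le(2D+2)\nu$ be the number of slots and $s\le D\nu$ the number of clauses. Define
\[
\psi(x)=\sum_{f\in E}\bigl(\|x-f\|^q-1\bigr),\qquad\chi_k(g)=k^{q/p}-\bigl(k-1+(1-g)^p\bigr)^{q/p}\quad(k=1,3).
\]
Identify a literal with its pair $(j,f)$. With $G_0=G(0)=2\nu'(w_1+w_2)+3^{q/p}s$, we have
\[
G(y)=G_0+w_2\sum_j\psi(y_j)-w_1\sum_{j,f}\chi_1(g(j,f))-\sum_{\text{clauses }\mathcal C}\chi_3\Bigl(\max_{(j,f)\in\mathcal C}g(j,f)\Bigr).
\]
On $[0,1]$ the functions $\chi_k$ are increasing and concave, and they vanish at $0$. Their slopes at $0$ are $q$ for $k=1$ and $\lambda=q\,3^{q/p-1}$ for $k=3$.

\emph{The springs.} For $\|x\|\le1/4$, write $\|x-f\|^q=(1+u_f)^{q/2}$ with $u_f=\|x\|^2-2\langle x,f\rangle$, and expand to second order in $u_f$. We have $\sum_fu_f=2d\|x\|^2$ and $\sum_fu_f^2=8\|x\|^2+2d\|x\|^4$. Therefore
\[
\psi(x)=Q\|x\|^2+O(d\|x\|^3),\qquad Q=q(d+q-2)\in[d/2,\,q^2d].
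\]
So for every $\theta\in(0,1/4]$ there is $\rho_0\in(0,1/4]$, independent of $d$, such that
\begin{equation}\label{eq:psi}
(1-\theta)Q\|x\|^2\le\psi(x)\le(1+\theta)Q\|x\|^2\qquad\text{for }\|x\|\le\rho_0.
\end{equation}
Since $\psi$ is convex and $\psi(0)=0$, it follows that $\psi(x)\ge d\rho_0\|x\|/4$ for $\|x\|>\rho_0$.

\emph{The constants.} First choose $w_1$ large, and then $\theta$ small, so that
\begin{equation}\label{eq:const}
\nu'\Bigl(\frac{\lambda^2D^2}{qw_1}+qw_1\theta\Bigr)\le\frac{\lambda\gamma\nu}4,\qquad\theta\Bigl(\frac32qw_1\nu'+\lambda s\Bigr)\le\frac{\lambda\gamma\nu}4 .
\end{equation}
This determines $\rho_0$. Finally choose $w_2\ge4(qw_1+\lambda D)/\rho_0$, large enough for part~i) below. Set
\[
t=\frac{qw_1}{2w_2Q}=\Theta(1/d),\qquad Z=\lambda\gamma\nu t,\qquad G_1=G_0-t\Bigl(\frac{qw_1\nu'}2+\lambda s\Bigr).
\]

\emph{Part i).} Give $y^*$ the coordinates $\pm t$ according to a satisfying assignment, with arbitrary signs in unused slots. Since $dt\le qw_1/w_2$, we have $\|y_j^*\|\le qw_1/w_2\le\rho_0$ and $\|y^*_j\|^2\le t\,qw_1/w_2$. If $\langle y_j^*,f\rangle=t$, then $\|y_j^*-f\|\le1-t+\|y_j^*\|^2/2$, and hence $g(j,f)\ge t(1-qw_1/(2w_2))$. As $w_2$ grows, $t$ tends to $0$ uniformly in $d$. So for a large enough constant $w_2$, all these pairs satisfy $\chi_1(g(j,f))\ge(1-\theta)qt$ and $\chi_3(g(j,f))\ge(1-\theta)\lambda t$. There is one such pair for each slot, and at least one in each clause. By~\eqref{eq:psi} and~\eqref{eq:const},
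\[
G(y^*)\le G_0+t\Bigl((1+\theta)\frac{qw_1\nu'}2-(1-\theta)(qw_1\nu'+\lambda s)\Bigr)\le G_1+\frac Z4 .
\]

\emph{Part ii).} Write $a_+=\max\{a,0\}$. From $\|y_j-f\|\ge1-\langle y_j,f\rangle$ we get $g(j,f)\le\langle y_j,f\rangle_+$. By the concavity of $\chi_k$,
\[
G(y)\ge G^-(y):=G_0+w_2\sum_j\psi(y_j)-qw_1\sum_j\|y_j\|_1-\lambda\sum_{\mathcal C}\max_{(j,f)\in\mathcal C}\langle y_j,f\rangle_+ .
\]
Replace every $y_j$ with $\|y_j\|>\rho_0$ by $0$. Each replacement lowers the spring term by at least $w_2d\rho_0\|y_j\|/4$, and raises the other terms by at most $(qw_1+\lambda D)d\|y_j\|$. So $G^-$ does not increase.

Write the resulting coordinate in slot $u$ as $t\xi_u$, and put $o_u=\bigl||\xi_u|-1\bigr|$. For a clause violated by the original assignment, the maximum in $G^-$ is $0$. For any other clause it is at most $t(1+\sum_uo_u)$, where $u$ ranges over the three slots of the clause. Using~\eqref{eq:psi} and $w_2Qt=qw_1/2$, we obtain
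\[
\frac{G(y)-G_0}t\ge\sum_u\Bigl(\frac{qw_1}2\bigl((1-\theta)\xi_u^2-2|\xi_u|\bigr)-\lambda Do_u\Bigr)-\lambda(s-\gamma\nu).
\]
Since $\xi_u^2\le2+2o_u^2$ and $\theta\le1/4$, we have $(1-\theta)\xi_u^2-2|\xi_u|=o_u^2-1-\theta\xi_u^2\ge o_u^2/2-1-2\theta$. Moreover, $qw_1o_u^2/4-\lambda Do_u\ge-\lambda^2D^2/(qw_1)$. Every summand is therefore at least $-qw_1/2-qw_1\theta-\lambda^2D^2/(qw_1)$. By~\eqref{eq:const}, $G(y)\ge G_1+Z-Z/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Let $U=G(0)+Z$, so that $1\le U=O(\nu)$. Since $Z=\Theta(\nu/d)$, there is a rational constant $\eps_0\in(0,1]$ with $\eps_0U/d\le Z/8$. We choose $\omega$, $L$ and $M$ in this order. As $Z=\Omega(1)$, sufficiently large powers of $\nu$ meet all requirements below.

For a pattern $\sigma$, let $\rel(\sigma,c)$ be the least length of a nondecreasing map from $\sigma$ to $c$, whether or not it respects sites. Let $H(c)=\sum_\sigma w_\sigma\rel(\sigma,c)^q$, summed over all patterns.

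\emph{From warpings to maps.} Let $\tau\in T$ come from $\sigma$. Given a warping between $c$ and $\tau$, send each vertex of $\sigma$ to the nearest vertex of $c$ that is matched to one of its repetitions. This map is nondecreasing, so $\dtw_p(c,\tau)^p\ge M\rel(\sigma,c)^p$. Hence, for all $c$,
\begin{equation}\label{eq:H}
\cost(T,c)\ge\omega M^{q/p}H(c).
\end{equation}
Conversely, a map gives a warping: match all repetitions of a vertex to its image, and add one pair for each skipped vertex of $c$. For $c^*=c(y^*)$ all distances involved are at most $(b+1)L+2$, so
\[
\dtw_p(c^*,\tau)^p\le M\rel(\sigma,c^*)^p+(\ell+n)\bigl((b+1)L+2\bigr)^p .
\]
The number $n$ is polynomially bounded and does not depend on $M$. For large $M$ we thus have $\cost(T,c^*)\le\omega M^{q/p}(H(c^*)+Z/16)$.

In $H(c^*)$ the frame contributes $0$, the skeleton at most $b^{q/p}/\omega\le Z/16$, and the tests at most $G(y^*)\le G_1+Z/4$. So the optimal cost is at most $\omega M^{q/p}(G_1+3Z/8)$. By~\eqref{eq:H} and the choice of $\eps_0$, every $(1+\eps_0/d)$-approximate mean $c$ satisfies
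\[
H(c)\le G_1+Z/2\le U .
\]

\emph{The shape of $c$.} Choose $L>4\omega U$. All weights are at least $1/\omega$, so $\rel(\sigma,c)\le(\omega U)^{1/q}<L/4$ for every pattern. Consecutive vertices of the skeleton are at distance $L$, so its optimal map sends them to different vertices of $c$. The skeleton has $\ell$ vertices. Hence $c$ has length $\ell$, and $c_i$ is within $L/4$ of the $i$th skeleton vertex; we let $c_i$ belong to that site. A pattern vertex is within distance $1$ of its own site, and so it is farther than $L/4$ from the vertices of $c$ at all other sites. Consequently, all optimal maps respect sites.

The sites $a_0$ and $a_{b+1}$ occur only once in $c$. The optimal map of the frame therefore hits exactly the vertices other than $c_{b+2},\dots,c_{2b+1}$. Each vertex that it hits is within $\zeta=(U/\omega)^{1/q}$ of its site. Moving these vertices to their sites turns $c$ into $c(y)$, where $y_j=c_{b+1+j}-a_j$.

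Keep the optimal maps of the tests during this move. Each had length at most $U$ and gets longer by at most $3\zeta$. The tests have total weight $O(\nu)$. So for large $\omega$,
\[
G(y)\le H(c)+O(\nu)\,(U+3)^{q-1}\zeta\le H(c)+Z/8<G_1+3Z/4 .
\]
By Lemma~\ref{lem:gap}\,ii), $y$ violates fewer than $\gamma\nu$ clauses.
\end{proof}

\end{document}
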